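# M/U/1-FIFO Queue: How Short Can an Exact Formula Be?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Erlang's formula gives the M/D/1 waiting time density near $x$ as a sum of $O(x)$ terms, each a shifted power times an exponential. Finch asked for an analog with Uniform$[a,b]$ service, $a<b$. For algebraic parameters and constants, and real shifts, none of that length exists. The shortest such sum has order $x^2$ terms if $a/b$ is rational and order $x^3$ terms otherwise. Arbitrary constants permit shorter sums, but exponential cancellation still occurs at arbitrarily large $x$. In Finch's example every such sum loses, asymptotically, at least eight decimal digits per hour of waiting.

Customers reach a single server in a Poisson stream of rate $\lambda$ and are served in order of arrival. Service times are independent and Uniform$[a,b]$, where $0\le a\le b$ and the load $\rho=\lambda(a+b)/2$ lies in $(0,1)$. The equilibrium waiting time has an atom $1-\rho$ at zero and a right-continuous density $f(x)$ on $x>0$. Its transform is

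$$F(s)=\frac{(1-\rho)s}{s-\lambda+\lambda\Theta(s)},\qquad \Theta(s)=\frac{e^{-as}-e^{-bs}}{(b-a)s}.$$

If $a=b$, then $\Theta(s)=e^{-as}$ and Erlang's formula [1] applies:

$$f(x)=(1-\rho)\frac{d}{dx}\sum_{0\le m\le x/a}\frac{[-\lambda(x-ma)]^m}{m!}\,e^{\lambda(x-ma)}.$$

Finch [2] computed $f$ for $a<b$, one fragment at a time, from delay differential equations. His main example is $\lambda=2$, $a=\frac1{12}$, $b=\frac7{12}$, with time in hours. He counted $n(n+5)/2$ terms in the fragment $f_n$ on $[\frac n{12},\frac{n+1}{12})$ for $1\le n\le35$, and warned of severe cancellation among them. He also asked whether Erlang's formula has an M/U/1 analog. We show that neither the quadratic length nor the cancellation can be removed from formulas of this kind.

A *term* is a function

$$R\,(x-\xi)^m\exp(r+\alpha x),$$

where $m\ge0$ is an integer, $\xi$ is real and $R,r,\alpha$ are complex. It is an *Erlang term* if $R,\xi,r,\alpha$ are algebraic. For algebraic parameters, the formulas of Erlang and Finch are sums of Erlang terms (a sine or cosine counts as two).

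A *formula at $x$* is a finite sum of terms that equals $f$ on some interval $(x,x+\varepsilon)$. The shifts and powers are unrestricted, and formulas at different points need not be related. Let $N(x)$ be the least length of a formula at $x$ made of Erlang terms.

**Theorem 1.** *Let $\lambda,a,b$ be algebraic. As $x\to\infty$,*

$$\begin{array}{ll}
N(x)=2\lfloor x/a\rfloor&\text{if }a=b,\\[1mm]
N(x)\asymp x^2&\text{if }a<b\text{ and }a/b\text{ is rational},\\[1mm]
N(x)\sim\dfrac{a+b}{12a^2b^2}\,x^3&\text{if }a/b\text{ is irrational}.
\end{array}$$

Constants implied by $\asymp$, $\gg$ and $O$ may depend on $\lambda,a,b$. Differentiation at most doubles the number of terms, so the distribution function obeys lower bounds of the same orders.

With arbitrary constants, collecting like powers leaves only $O(x)$ terms. Cancellation survives this. Let $C(x)$ be the infimum, over all formulas at $x$, of the sum of the moduli of the terms at $x$ divided by $f(x)$. This is the best possible condition number of the sum, and $\log_{10}C(x)$ measures the digits lost.

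**Theorem 2.** *Let $a<b$, with no arithmetic assumption on the parameters. Let $\gamma>0$ solve $\lambda[\Theta(-\gamma)-1]=\gamma$, and let $\sigma$ be the supremum of the real parts of the roots of $4s\Theta(s)=\lambda$. Then $\sigma>0$ and*

$$\limsup_{x\to\infty}\frac1x\ln\int_0^xC(t)\,dt=\sigma+\gamma.$$

*In Finch's example, $C(x)\asymp x^{-1/2}e^{(\sigma+\gamma)x}$ as $x\to\infty$, with $(\sigma+\gamma)/\ln10\approx8.04$.*

We rescale time so that $\lambda=1$. This preserves algebraicity and term counts.

For a polynomial $P$, let $L(P)$ be the least number of shifted powers $R(t-\xi)^m$, with $\xi$ real, whose sum is $P$. Differentiation, real affine substitution and taking real parts of coefficients do not increase $L$. Suppose that, just to the right of $x$,

$$f(t)=\sum_\nu Q_\nu(t)\exp(r_\nu+\alpha_\nu t),$$

where the pairs $(r_\nu,\alpha_\nu)$ are distinct and algebraic, and the polynomials $Q_\nu$ have algebraic coefficients. Then

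$$N(x)\ge\sum_\nu L(Q_\nu).\tag{1}$$

Indeed, the functions $t^me^{\alpha t}$ are linearly independent over $\mathbb C$. By the Lindemann–Weierstrass theorem [3], exponentials of distinct algebraic numbers are linearly independent over the algebraic numbers. Hence, in any formula made of Erlang terms, the shifted powers accompanying $\exp(r_\nu+\alpha_\nu t)$ must add up to $Q_\nu$.

Conversely, one shifted power can remove the top two coefficients of a real polynomial [4, Proposition 18]. Thus

$$L(P)\le\lfloor m/2\rfloor+1\quad\text{for real }P\text{ of degree }m,\tag{2}$$

with all constants in the field of coefficients of $P$.

We need three lower bounds for $L$, which are proved in the Addendum. The symbol $[s^m]$ extracts a Taylor coefficient.

**Lemma 1.** *If $B_m(t)=[s^m]\,e^{st}(1-s)^{1-m}$, then $L(B_m)=\lfloor m/2\rfloor+1$.*

**Lemma 2.** *There are absolute constants $K,\delta,m_0>0$ with the following property. If $m\ge m_0$ and*

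$$P(t)=[s^m]\,e^{st+s^2/2}\sum_{j=0}^ma_js^j,\qquad a_j\text{ real},\quad a_0=1,\quad\sum_{j=0}^m|a_j|(K\sqrt m)^j\le e^{\delta m},$$

*then $L(P)\ge\delta m$.*

**Lemma 3.** *Let $P$ and $t_0$ be real. Call a block of consecutive integers mixed if $P^{(j)}(t_0)$ takes both strict signs at its even members $j$, and also at its odd members. If there are $M$ disjoint mixed blocks, then $L(P)\ge M/2$.*

The proof of Theorem 1 follows the three cases of [2].

## 1. Case One ($0<a<b$)

Put $h=b-a$ and $v=hs(1-s)$. A *knot* is a number $c=(m-j)a+jb$ with integers $0\le j\le m$. For large $\operatorname{Re}s$,

$$F(s)=\frac{-(1-\rho)hs^2}{v-(e^{-as}-e^{-bs})}=-(1-\rho)hs^2\sum_cU_c\,e^{-cs},\qquad U_c=\sum(-1)^j\binom mjv^{-m-1},$$

where the last sum runs over the pairs $(m,j)$ that give $c$. Invert term by term, and use $s\mapsto1-s$ to move the residues at $1$ to $0$. We obtain

$$f(x)=(1-\rho)h\sum_{c\le x}\Big\{P_c(c-x)\,e^{x-c}-\operatorname*{Res}_{s=0}s^2e^{s(x-c)}U_c\Big\},\tag{3}$$

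where

$$P_c(t)=\operatorname*{Res}_{s=0}\,(1-s)^2e^{st}U_c.$$

The subtracted residues add up to one polynomial of degree at most $x/a$, and $\deg P_c\le c/a$. All coefficients are real and algebraic, so (1) and (2) apply.

For instance, in Finch's example and his units, (2) shortens $f_2$ from seven terms to five:

$$f_2(x)=-\tfrac23+\tfrac23e^{2x}-\tfrac43\left(x-\tfrac1{12}\right)e^{2x-1/6}+\left[\tfrac43\left(x-\tfrac23\right)^2+\tfrac13\right]e^{2x-1/3}.$$

In general it writes $f_n$ with at most $\lfloor(n+2)^2/4\rfloor+\lfloor n/2\rfloor$ terms, which is $181$ in place of $348$ when $n=24$. We shall see that no more than a constant factor can be saved.

**Irrational ratio.** Each knot comes from one pair $(m,j)$, and $P_c$ is a nonzero multiple of $B_m$. Lemma 1 gives

$$N(x)=\sum_{(m-j)a+jb\le x}\big(\lfloor m/2\rfloor+1\big)+O(x).$$

The points $(m-j,j)$ fill a triangle of area $x^2/(2ab)$, on which $m$ has mean $(x/a+x/b)/3$. This proves the cubic law.

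**Rational ratio.** Let $a/b=p/q$ in lowest terms, and write $U_k,P_k$ for the quantities at $c=ka/p$. There are $O(x)$ knots below $x$, so $N(x)=O(x^2)$. It remains to prove that

$$L(P_k)\gg k\quad\text{for all large }k.\tag{4}$$

For small $v\ne0$, partial fractions give

$$U_k=[z^k]\frac1{v-z^p+z^q}=\sum_{\zeta:\ \zeta^p-\zeta^q=v}\frac{\zeta^{-k}}{p\zeta^p-q\zeta^q}.\tag{5}$$

As $v\to0$, exactly $p$ roots tend to $0$. The others are analytic in $v$ and tend to roots of unity.

**Integer ratio ($p=1$).** Only the small root $\zeta=v+v^q+qv^{2q-1}+\cdots$ contributes to the residue. Hence

$$P_k(t)=h^{-k-1}[s^k]\,A(s)e^{st+k\psi(s)},\qquad\psi(s)=\ln\frac{hs}\zeta=\sum_{j\ge1}\psi_js^j,$$

where $A(s)=(1-s)^2e^{\psi(s)}/(1-q\zeta^{q-1})$. Both $A$ and $\psi$ are analytic at $0$ with real coefficients, and $A(0)=1$. Expanding,

$$\psi_2=\begin{cases}\frac12(1-h)(1+3h)&\text{if }q=2,\\ \frac12-h^2&\text{if }q=3,\\ \frac12&\text{if }q\ge4.\end{cases}$$

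When $q=2$ we have $h=2\rho/3<1$. So $\psi_2>0$ except possibly when $q=3$.

Assume that $\psi_2>0$, and put $m=\lfloor\varepsilon k\rfloor$. Differentiating $P_k$ exactly $k-m$ times replaces $[s^k]$ by $[s^m]$. After the substitution $s=u/\sqrt{2k\psi_2}$ and an affine change of $t$, the result is a multiple of a polynomial as in Lemma 2, with

$$\sum_ja_ju^j=A(s)\exp\Big(k\sum_{j\ge3}\psi_js^j\Big).$$

At $u=K\sqrt m$ we have $s\le K\sqrt{\varepsilon/(2\psi_2)}$. Replacing all coefficients by their moduli gives, for small $\varepsilon$,

$$\sum_j|a_j|(K\sqrt m)^j\le2\exp(\kappa\,\varepsilon^{3/2}k),$$

where $\kappa$ is independent of $\varepsilon$ and $k$. This is at most $e^{\delta m}$ if $\varepsilon$ is fixed small and $k$ is large. Lemma 2 gives (4). In particular, Finch's example ($q=7$) is settled.

**Saddle points.** In the remaining subcases the derivatives of $P_k$ oscillate, and we use the following consequence of Lemma 3.

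> Suppose that, for $j/k$ in a fixed compact interval of positive length and some real $t_0=t_0(k)$, the number $P_k^{(j)}(t_0)$ is a positive multiple of $\cos\vartheta_j+o(1)$, and $\vartheta_{j+1}-\vartheta_j=\varphi(j/k)+o(1)$, both uniformly. If $\varphi$ is continuous and is never a multiple of $\pi/2$, then (4) holds.

To see this, take $2M$ consecutive indices, with $M$ fixed. Up to $o(1)$, the phases of either parity form an arithmetic progression whose step is bounded away from multiples of $\pi$. Along it, $\cos$ has mean $O(1/M)$ and $\cos^2$ has mean $\frac12+O(1/M)$. Since $|\cos|\ge\cos^2$, the cosine both exceeds $\frac15$ and falls below $-\frac15$ when $M$ is large. Every such block is therefore mixed.

The phases come from the standard saddle point formula [5, Chapter VIII], in the following form. Let $\chi_0$ be analytic near a segment $I$ of the imaginary axis. Assume that $\operatorname{Re}\chi_0$ attains its maximum on $I$ only at an interior point $z_0$, and that $\operatorname{Re}\chi_0''(z_0)>0$. Let $\chi$ be analytic and sufficiently close to $\chi_0$ on a fixed neighborhood of $I$, and let $\theta$ be real and close to $\chi_0'(z_0)$. Then $\chi'(z)=\theta$ has a unique root $z(\theta)$ near $z_0$. For any zero-free analytic $T$ on the neighborhood,

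$$\frac1{2\pi i}\int_IT(z)e^{n[\chi(z)-\theta z]}dz=\frac{T(z(\theta))+o(1)}{\sqrt{2\pi n\chi''(z(\theta))}}\,e^{n\Phi(\theta)},\qquad\Phi(\theta)=\chi(z(\theta))-\theta z(\theta),\tag{6}$$

uniformly in $\theta$ as $n\to\infty$. (Translate $I$ by $z(\theta)-z_0$ and apply Laplace's method. The two short connecting segments contribute exponentially less.)

Since $\Phi'(\theta)=-z(\theta)$, raising $n\theta$ by $1$ changes the phase in (6) by $-\operatorname{Im}z(\theta)+o(1)$.

**The exceptional integer ratio ($p=1$, $q=3$, $\psi_2\le0$).** Here $\psi_3=\frac13+2h^2>0$. Let $\nu=2$ if $\psi_2<0$, and $\nu=3$ if $\psi_2=0$. For small $\eta>0$, put

$$s=-\eta e^z,\qquad n=k|\psi_\nu|\eta^\nu,\qquad t_0=-k\psi_1-n\nu/\eta.$$

Then $st_0+k\psi(s)=n\chi(z)$, where $\chi=\chi_0+O(\eta)$ and $\chi_0(z)=\nu e^z-e^{\nu z}$. By Cauchy's formula,

$$P_k^{(k-j)}(t_0)=2h^{-k-1}(-\eta)^{-j}\operatorname{Re}\frac1{2\pi i}\int_0^{i\pi}A(s)e^{n\chi(z)-jz}dz.$$

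On $[0,\pi]$, the function $\nu\cos\phi-\cos\nu\phi$ has a unique maximum, at $\phi=\pi/(\nu+1)$, and it is nondegenerate. There $\chi_0'(i\phi)=2\nu\cos\phi>0$.

Fix $\eta$ small. Then (6) applies for $j/n$ in an interval about $2\nu\cos\phi$, and these $j$ lie between $0$ and $k$. The phase increments are close to $\pm\pi/3$ or $\pm\pi/4$ modulo $\pi$, so (4) follows.

**Fractional ratio ($p\ge2$).** Put $g=q-p$. The small roots in (5) are

$$\zeta=y\exp[\Lambda(y^g)/p],\qquad y^p=v,$$

where $\Lambda(w)=w+O(w^2)$ is the real analytic solution of $e^\Lambda(1-we^{g\Lambda/p})=1$. Take a small real $\eta$ of sign $(-1)^{p+1}$, and put

$$n=k/p,\qquad t_0=n/\eta,\qquad s=\eta e^z,\qquad y=y_0e^{z/p}(1-s)^{1/p},\qquad y_0^p=h\eta.$$

With $\theta=1-j/n$, Cauchy's formula and (5) give

$$\frac{P_k^{(j)}(t_0)}{\eta^j}=\sum_{y_0}\frac{y_0^{-k}}{2\pi i}\int_{-i\pi}^{i\pi}\frac{s(1-s)^2}{p\zeta^p-q\zeta^q}\,e^{n[\chi(z)-\theta z]}dz+O(2^ke^n),\tag{7}$$

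where

$$\chi=\chi_*-\Lambda(y^g),\qquad\chi_*(z)=e^z-\ln(1-s).$$

The error in (7) comes from the roots of modulus near $1$. Each $\chi$ tends to $\chi_0(z)=e^z$ as $\eta\to0$. So (6) applies to each integral, with $z_0=0$ and $\theta$ near $1$.

We now compare the $p$ integrals. Put $\omega=-y_0^g$. The sign of $\eta$ makes $\omega^p$ negative, because $g$ is odd whenever $p$ is even. Since $g$ is prime to $p$, the $p$ values of $\omega$ are distinct, with arguments $\pm\pi/p,\pm3\pi/p,\dots$.

As $\eta\to0$, we have $\chi=\chi_*+\omega e^{gz/p}+o(|\omega|)$. At $\theta=1$, the function $\chi_*$ has a real saddle $z_*\to0$ and a real critical value $\Phi_*\to1$, and $\chi_*''(z_*)\to1$. Therefore

$$z(1)=z_*-\frac gp\,\omega+o(|\omega|),\qquad\Phi(1)=\Phi_*+\omega+o(|\omega|).$$

Fix $\eta$ small. The two conjugate choices of $y_0$ with $\arg\omega=\pm\pi/p$ have strictly larger $\operatorname{Re}\Phi$ than any others. They also satisfy $\operatorname{Re}\Phi>0$ and $0<|\operatorname{Im}z(\theta)|<\pi/2$. By continuity, all this persists on an interval $1-\varepsilon\le\theta\le1$.

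The error in (7) is negligible once $|y_0|<\frac16$. Hence (7) is dominated by two complex conjugate terms whose phase increments avoid multiples of $\pi/2$. This proves (4) and completes Case One.

## 2. Case Two ($0=a<b$)

Now $b=2\rho<2$. The roots of $s^2-s+1/b$ are $\alpha=\frac12+i\omega$ and $\bar\alpha$, where $\omega=\sqrt{1/b-1/4}$. Expanding $F$ in powers of $e^{-bs}$ and inverting, we obtain

$$f(x)=2(1-\rho)\operatorname{Re}\sum_{0\le m\le x/b}b^{-m}Q_m(x-mb)\,e^{\alpha(x-mb)},\tag{8}$$

where

$$Q_m(t)=[s^m]\frac{e^{st}(\alpha+s)^2}{(2i\omega+s)^{m+1}}.$$

Expansion into monomials shows that $N(x)=O(x^2)$.

For the lower bound, put $\beta=2i\omega/\alpha$, so that $|\beta|<2$. For $m\ge2$,

$$Q_m^{(m-j)}(0)=\frac{\alpha^2}{(2i\omega)^{m+1}}\Big(\frac i{2\omega}\Big)^j\binom{m+j}j\left[1-\frac{2\beta j}{m+j}+\frac{\beta^2j(j-1)}{(m+j)(m+j-1)}\right].$$

If $0\le j\le m/10$, the bracket is within $\frac4{11}+\frac4{121}<\frac12$ of $1$. Its argument is then less than $\pi/6$ in modulus.

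Multiply $Q_m$ by $e^{i\pi/4}(2i\omega)^{m+1}/\alpha^2$ and take real parts of the coefficients. For these $j$, the resulting derivatives have the signs of $\cos(\pi/4+j\pi/2)$, namely $+,-,-,+$ periodically. Every block of four is mixed, and Lemma 3 gives

$$L(Q_m)\ge\tfrac12\lfloor m/40\rfloor.$$

By (1), $N(x)\gg x^2$.

## 3. Case Three ($0<a=b$)

In Erlang's formula, $e^{x-ma}$ is accompanied by a multiple of $t^m-mt^{m-1}$, where $t=ma-x$. This is one shifted power if $m\le1$. If $m\ge2$, it has two distinct zeros and needs exactly two. Thus $N(x)=2\lfloor x/a\rfloor$ for $x\ge a$, and Theorem 1 is proved.

Here transcendental constants remove all cancellation. Repeated use of $(e^{-x}f(x))'=-e^{-x}f(x-a)$ between knots gives the Taylor expansion

$$f(x)=\sum_{j=0}^nf\big((n+1-j)a^-\big)\frac{t^j}{j!}\,e^{-t},\qquad t=(n+1)a-x,\quad n=\lfloor x/a\rfloor.$$

This is the differentiated form of a formula of Franx [6]. Its terms are positive, so $C(x)=1$. Theorem 2 shows that it has no M/U/1 analog either.

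## 4. Loss of Precision

Let $a<b$. Formulas (3) and (8) hold for all real parameters. They split $f$ as $f^++f^-$, where $f^\pm$ is a piecewise polynomial times $e^{\alpha_\pm x}$. The exponents $\alpha_\pm$ are $1,0$ in Case One and $\alpha,\bar\alpha$ in Case Two.

In any formula at $x$, the terms with exponent $\alpha_\pm$ add up to $f^\pm$. Therefore

$$C(x)=\frac{|f^+(x)|+|f^-(x)|}{f(x)},$$

the infimum being attained by expanding both polynomials about $x$. With $D=f^+-f^-$, it follows that

$$|D|/f\le C\le1+|D|/f.$$

We first note that $f(x)\asymp e^{-\gamma x}$. If $\bar B$ is the tail of the service distribution, then

$$f(x)=(1-\rho)\bar B(x)+\int_0^xf(x-t)\bar B(t)\,dt,\qquad\int_0^be^{\gamma t}\bar B(t)\,dt=1.$$

So $f$ is positive and continuous. For $x>b$, the value $e^{\gamma x}f(x)$ is a weighted average of earlier values, and hence stays between its extremes on $[0,b]$.

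It now suffices to show that $\sigma>0$ and that the Laplace transform $\widehat D$ has abscissa of absolute convergence $\sigma$. The transform of $C$ then has abscissa $\sigma+\gamma$, which is the first claim of Theorem 2.

Put $\Delta(s)=1-4s\Theta(s)$. This tends to a nonzero limit as $\operatorname{Re}s\to\infty$. Also $\Delta(0)=1$, while Jensen's inequality gives $\Delta(\frac12)\le1-2e^{-\rho/2}<0$. Thus $0<\sigma<\infty$.

Write the residues that define $f^\pm$ as integrals over small fixed circles about $\alpha_\pm$. For large $\operatorname{Re}s$ we may transform term by term and sum the geometric series:

$$\widehat{f^\pm}(s)=\frac{1-\rho}{2\pi i}\oint\frac{u^2}{u^2-u+s\Theta(s)}\,\frac{du}{s-u}=\pm\frac{(1-\rho)u_\pm^2}{\sqrt{\Delta(s)}\,(s-u_\pm)},\qquad u_\pm=\frac{1\pm\sqrt{\Delta(s)}}2.$$

The square root cancels from the sum of these transforms, but not from their difference:

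$$\widehat D(s)=\frac{F(s)\,[1-(2s+1)\Theta(s)]}{s\sqrt{\Delta(s)}}.\tag{9}$$

At a zero of $\Delta$ with $\operatorname{Re}s>0$, we have $F(s)\ne0$ and the bracket equals $(2s-1)/(4s)$. This is nonzero because $\Delta(\frac12)\ne0$. Squaring (9), we see that $\widehat D$ cannot be analytic in a right half-plane containing such a zero. So the abscissa is at least $\sigma$.

Conversely, $\Delta$ is bounded away from $0$ on $\operatorname{Re}s\ge\sigma+\varepsilon$. Otherwise, vertical translates of $\Delta$ would converge to a function, not identically zero, with a zero in that half-plane, contrary to Hurwitz's theorem. Since $|F|\le1$, the right side of (9) is analytic and $O(1/|s|)$ there. By the Paley–Wiener theorem, $D(x)e^{-(\sigma+\varepsilon)x}$ is square integrable. Hence $D(x)e^{-(\sigma+2\varepsilon)x}$ is integrable, and the abscissa equals $\sigma$.

Finally, take Finch's example, which becomes $a=\frac16$, $b=\frac76$ after rescaling. For $0\le t<a$, summing the residues in (3) gives

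$$\sum_{n\ge0}f^-(na+t)z^n=-\frac{u^2e^{ut}}{3(1-ze^{u/6})\sqrt{1-4z+4z^7}},\qquad u=\frac{1-\sqrt{1-4z+4z^7}}2.$$

By Rouché's theorem, the radicand has exactly one zero in $|z|\le0.3$, the simple zero $z_0\approx0.25006$. On that disk $|u|<1.25$, so $|ze^{u/6}|<1$. Singularity analysis [5, Chapter VI] yields

$$f^-(na+t)\sim-\kappa\,e^{t/2}z_0^{-n}n^{-1/2}$$

uniformly in $t$, with $\kappa>0$. Since $z_0=e^{-a\sigma}$ and $f^+=f-f^-$, we obtain $C(x)\asymp x^{-1/2}e^{(\sigma+\gamma)x}$. In the original units, $\sigma=12\ln(1/z_0)\approx16.63$ and $\gamma\approx1.88$. Theorem 2 is proved.

## 5. Notes

Exact piecewise formulas go back at least to De Vylder and Marceau [7], who treated the equivalent ruin problem for a class of bounded claims that includes the uniform. Expansions (3) and (8) are routine and are not claimed as new. I know of no earlier lower bound on the length or conditioning of all such formulas.

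The theorems concern finite sums of terms. They do not restrict infinite series over poles, as in Wenocur [8], or integral representations such as Ramsay's for Pareto service [9], or numerical inversion.

The quantity $L(P)$ comes from algebraic complexity. Kayal, Koiran, Pecatte and Saha [10] proved lower bounds of order $\sqrt m$ for certain polynomials of degree $m$. García-Marco and Koiran [4] reached order $m$ over the reals by Birkhoff interpolation. Their bound for unrestricted exponents applies to polynomials already given as sums of at most $(m+2)/4$ powers of degree $m$. Our polynomials are dictated by the queue, so other criteria were needed.

Counting sign changes of a spline by Rolle's theorem, as below, is a classical device of Birkhoff interpolation [11]. Alternating the addition of a monomial with a variation-diminishing operation, as in Lemma 3, follows an idea of Avendaño [12].

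Two matters remain open here. We have not found the best constant in the quadratic case. For Finch's fragments the minimum length lies between $\kappa n^2$, with an unspecified $\kappa>0$, and $(\frac14+o(1))n^2$. Also, the proof of Theorem 1 depends on the shifts $\xi$ being real.

## 6. Addendum

We prove the three lemmas. Consider real functions that are smooth off a finite set, and that have, together with all derivatives, finite one-sided limits and limit $0$ at $\pm\infty$. Derivatives are taken off the finite set. Let $V(g)$ count the sign changes of $g$, with $V(0)=-1$. If $g\ne0$ has $J$ jumps, then

$$V(g')\ge V(g)+1-2J.\tag{10}$$

Indeed, any $n+1$ smooth points at which $g$ alternates in sign cut the line into $n+2$ intervals, on which the increments of $g$ alternate in sign. On an interval without a jump, $g'$ somewhere has the sign of the increment. Discarding an interval costs at most two sign changes.

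Let $P$ be real of degree $m$, and write $P=\sum R_i(t-\xi_i)^{m_i}$ with $L=L(P)$ real terms. Let $m+d$ be the largest exponent, and put

$$S(t)=\sum R_i(t-\xi_i)_+^{m_i}.$$

The jumps of $S^{(j)}$ correspond to the terms with $m_i=j$.

Suppose that $d\ge1$. Then $S^{(m+1)}$ has compact support, and $S^{(m+d)}$ is a nonzero step function with $J\ge2$ jumps and at most $J-2$ sign changes. Applying (10) $d-1$ times gives $J-2\ge d-1-2(L-J)$. So in every case

$$d\le2L-2.\tag{11}$$

(This also follows from [4, Theorem 13].)

Next suppose that

$$P(t)=\frac1{m!}\int(t+y)^mw(y)\,dy=[s^m]\,e^{st}\int e^{sy}w(y)\,dy,$$

where $w$ is piecewise smooth, $w$ and its derivatives decay exponentially, and $w^{(j)}$ has no jumps for $j<d$. Put

$$G(t)=\frac1{m!}\int(t+y)_+^mw(y)\,dy.$$

Then $G-S$ and its derivatives vanish at $\pm\infty$. The derivatives of orders $0,\dots,m+d$ have $L$ jumps in all. The next derivative is $\pm w^{(d)}(-t)$, which is not identically zero. Applying (10) $m+d+1$ times gives

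$$V(w^{(d)})\ge m+d+1-2L.\tag{12}$$

**Proof of Lemma 1.** The cases $m\le1$ are trivial, and (2) is the upper bound. For $m\ge2$, take $w(y)=y_+^{m-2}e^{-y}/(m-2)!$, for which $\int e^{sy}w\,dy=(1-s)^{1-m}$.

If $2L\le m$, then $d\le m-2$ by (11), so (12) applies. But $w^{(d)}$ is $y_+^{m-2-d}e^{-y}$ times a polynomial of degree $d$. Hence $V(w^{(d)})\le d$ and $2L\ge m+1$, a contradiction. ∎

**Proof of Lemma 2.** We use Schur's bound (see [13]). There is an absolute constant $\kappa_0$ such that a polynomial $\sum_{j=0}^nq_jz^j$ with $q_0q_n\ne0$ has at most

$$\kappa_0\left(n\ln\frac{\sum|q_j|}{\sqrt{|q_0q_n|}}\right)^{1/2}$$

real zeros. Choose $K$ large and $0<\delta<\frac18$ small, so that

$$\tau=4/K+\delta+2\delta\ln(e/\delta)<1/(4\kappa_0^2).$$

Suppose that $L<\delta m$, so that $d<2\delta m$. Put $n=m+1$ and $\eta=K\sqrt m$, and introduce one more coefficient $a_n=\eta^{-n}$. This does not alter $P$.

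Let $\phi$ be the standard normal density and $\mathrm{He}_j$ the monic Hermite polynomials. Since $\int e^{sy}\phi\,\mathrm{He}_j\,dy=s^je^{s^2/2}$, we may take

$$w=\phi\sum_{j=0}^na_j\mathrm{He}_j,\qquad w^{(d)}=(-1)^d\phi\sum_{j=0}^na_j\mathrm{He}_{j+d}.$$

Differentiate the last sum $d$ times and divide by $d!$. By (12) and Rolle's theorem, the resulting polynomial

$$H=\sum_{j=0}^na_j\binom{j+d}d\mathrm{He}_j$$

has at least $n-2L>3n/4$ real zeros.

The zeros of $\mathrm{He}_j$, for $j\le n$, lie in $[-2\sqrt m,2\sqrt m]$. Since $\int H\phi\,dy=1$, Gauss–Hermite quadrature with $n$ nodes gives a point $y_0$ of that interval with $H(y_0)\ge1$. The polynomial $H(y_0+\eta z)$ thus has constant and leading coefficients at least $1$.

Factoring each $\mathrm{He}_j$, we see that the moduli of the coefficients of $H(y_0+\eta z)$ add up to at most

$$\binom{n+d}d\sum_{j=0}^n|a_j|(\eta+4\sqrt m)^j\le(e/\delta)^{2\delta n}(1+4/K)^n(e^{\delta m}+1)\le2e^{\tau n}.$$

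For large $m$, Schur's bound allows at most $n/2$ real zeros. This is a contradiction. ∎

**Proof of Lemma 3.** We may assume that $t_0=0$. Split a shortest real representation as $P=P_1+P_2$, where $P_1$ contains the terms with $\xi\le0$.

We can build $P_1$ by alternately adding a monomial and substituting $t+\tau$ for $t$, with $\tau\ge0$, taking the terms in order of decreasing $|\xi|$. Adding a monomial creates at most two sign changes in the coefficient sequence. The substitution creates none, by the Budan–Fourier theorem. The same argument applies to $P_2(-t)$. So the coefficient sequences of $P_1(t)$ and $P_2(-t)$ have at most $2L(P)$ sign changes between them.

Suppose that neither sequence changes sign within a given block. Then there are signs $\epsilon_1,\epsilon_2$ such that

$$\epsilon_1P_1^{(j)}(0)\ge0,\qquad\epsilon_2(-1)^jP_2^{(j)}(0)\ge0$$

throughout the block. On the parity class where $(-1)^j=\epsilon_1\epsilon_2$, this gives $\epsilon_1P^{(j)}(0)\ge0$, so the block is not mixed. Each mixed block therefore uses up a sign change, and $M\le2L(P)$. ∎
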